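# Causal Identification with a Single Matrix Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Bareinboim (2021) introduced ID-ME, an algorithm that identifies causal effects from marginal, conditional, and experimental distributions by combining graphical criteria with matrix equations. Their main result is that ID-ME is sound and strictly subsumes several earlier methods. We give a short proof that includes all the matrix criteria on which the algorithm rests. Each criterion follows from one fact: if $\ker M\subseteq\ker L$, then $Mq$ determines $Lq$. In particular, all variants of the double-proxy criterion follow from one formula, without coarsening variables or inverting an unknown matrix. We also correct two conditions in the printed statement of that criterion and show that both corrections are necessary.

## 1 Introduction

Evidence about a causal system is usually spread over studies that measure and manipulate different variables. The identification problem asks whether their distributions, together with a causal diagram $\mathcal G$, determine an effect $P_{\mathbf x}(\mathbf y)$.

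One family of methods splits the effect into c-factors and recovers each from a single distribution [19, 16, 1, 11, 9, 8]. A second family measures a hidden confounder through proxies and solves a linear system [3, 7, 12]. Lee and Bareinboim [10] joined the two in ID-ME; a related synthesis appears in [18]. The soundness of ID-ME [10, Thm. 4] rests on two generalized proxy criteria and two *intermediary* criteria.

In [10], these criteria are reached by different routes. The double-proxy derivation coarsens the proxies until two unknown matrices are invertible, then eliminates them from a loop of four equations. Three relaxations of its independence assumption call for further derivations. The intermediary criteria use a pseudoinverse instead, and the c-factor version tracks the overlaps among six sets of variables.

To see why one route suffices, consider a confounder $U$ with proxies $Z$ and $W$, as in [12]. Choose weights $q_z$, possibly negative, so that the strata $(x,z)$ together reproduce the distribution of $W$:
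$$\sum_z q_z P(W\mid x,z)=P(W).$$
If the distribution of $W$ determines that of $U$, these weights also reproduce $P(U)$. Hence $\sum_z q_zP(y\mid x,z)=P_x(y)$. The weights need not be unique, because every solution gives the same answer. We build the proof on this observation.[^1] Specifically:

1. We derive the proxy and intermediary criteria from one cancellation lemma. One formula covers every double-proxy variant and allows rectangular matrices and arbitrary sets of strata.
2. We obtain the required c-factor equations from the independence of two events. Working one matrix entry at a time removes the analysis of overlapping sets.
3. We deduce soundness and strict subsumption, thereby covering Theorems 1–5 of [10]. Theorem 2 is false as printed, and we prove its corrected form.

These comparisons refer to the derivations in the main text of [10]. Its supplementary proofs were not available to us. No result of [10] is assumed.

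[^1]: The ingredients are known. The cancellation lemma is the estimability criterion of linear models [14], and its case $L=HM$ is Lemma 3 of [10]. The weights are a finite form of treatment bridge functions [2], which need not be unique [4]. Pseudoinverses for categorical proxies appear in [15]. Our contribution is the common reduction.

## 2 Preliminaries

All endogenous variables have finite domains. Bold capitals denote sets of variables and lower-case letters their values. We write $\mathbf Q(\mathbf A,\mathbf b\mid\mathbf C,\mathbf d)$ for the matrix of probabilities $Q(\mathbf a,\mathbf b\mid\mathbf c,\mathbf d)$ with rows $\mathbf a$ and columns $\mathbf c$. The only property of the pseudoinverse that we use is $MM^\dagger M=M$.

A structural causal model is *compatible* with an acyclic diagram $\mathcal G$ if two conditions hold. Each variable $V$ is a function $f_V$ of its parents and of exogenous variables. Disjoint sets with no bidirected edge between them have independent exogenous arguments. Models are *positive*: every conditioning event has positive probability. As usual for proxy methods, rank conditions are assumptions on the model.

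Throughout, $Q=P_{\mathbf r}$ for a possibly empty intervention $\mathbf r$, and graphical conditions are read in $\mathcal G\setminus\mathbf R$. We use the soundness of d-separation and do-calculus [13]. We also use that an adjustment set $\mathbf U$ for $Q_{\mathbf x}(\mathbf y)$ satisfies [17]
$$Q_{\mathbf x}(\mathbf y)=\mathbf Q(\mathbf y\mid\mathbf U,\mathbf x)\,\mathbf Q(\mathbf U).\tag{1}$$

A *latent projection* $\mathcal H$ deletes some variables. For a retained $V$, let $V^*$ consist of $V$ and the deleted variables with a directed path to $V$ whose interior is deleted. Then $V_1\to V_2$ in $\mathcal H$ if $V_1$ has a child in $V_2^*$. Also $V_1\leftrightarrow V_2$ if $V_1^*$ and $V_2^*$ meet or are joined by a bidirected edge. After the deleted mechanisms are substituted, the exogenous arguments of $V$ are those of $V^*$. The resulting model is therefore compatible with $\mathcal H$, and it has the same interventional distributions on the retained variables.

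## 3 Matrix Equations and Their Solution

We begin with the algebraic fact and then record the equations to which it will be applied.

**Lemma 1** (Cancellation). *If $\ker M\subseteq\ker L$, then $Lq=LM^\dagger(Mq)$ for every vector $q$.*

*Proof.* The vector $q-M^\dagger Mq$ lies in $\ker M$, hence in $\ker L$. $\square$

Taking $L=I$ gives *inversion*: $q=M^\dagger(Mq)$ when $M$ has full column rank. By transposition, a known right factor of full row rank can be removed as well.

**Chain Rule** Let $\mathbf B=\mathbf B'\,\dot\cup\,\mathbf B''$. If $(\mathbf A\perp\!\!\!\perp\mathbf D\mid\mathbf B,\mathbf C,\mathbf E)$ and $(\mathbf B\perp\!\!\!\perp\mathbf E\mid\mathbf C,\mathbf D)$, then
$$Q(\mathbf a,\mathbf b'\mid\mathbf c,\mathbf d,\mathbf e)=\sum_{\mathbf b''}Q(\mathbf a\mid\mathbf b,\mathbf c,\mathbf e)\,Q(\mathbf b\mid\mathbf c,\mathbf d).\tag{2}$$
This is the chain rule with the two irrelevant conditions dropped. With rows $\mathbf a$ and columns $\mathbf d$, it is a matrix product.

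**C-Factorization** Fix a projection $\mathcal H$ of $\mathcal G\setminus\mathbf R$ and a value for each of its variables. For a set $\mathbf C$, let $\phi_{\mathbf C}$ be the probability of $\mathbf c$ under $Q$ after a further intervention on $\mathrm{pa}(\mathbf C)\setminus\mathbf C$. The next lemma is the factorization of Tian and Pearl [19], proved in terms of events.

**Lemma 2.** *(i) If $\mathbf X$ contains $\mathrm{pa}(\mathbf C)\setminus\mathbf C$ and is disjoint from $\mathbf C$, then $Q_{\mathbf x}(\mathbf c)=\phi_{\mathbf C}$. (ii) If $\mathbf C,\mathbf D$ are disjoint and no bidirected edge joins them, then $\phi_{\mathbf C\cup\mathbf D}=\phi_{\mathbf C}\phi_{\mathbf D}$.*

*Proof.* Let $E_{\mathbf C}$ be the exogenous event that, for every $V\in\mathbf C$, the function $f_V$ maps the fixed values of its parents to the fixed value of $V$. By induction along a topological order, $\mathbf C=\mathbf c$ holds under $do(\mathbf x)$ exactly on $E_{\mathbf C}$. So both sides of (i) equal $\Pr(E_{\mathbf C})$. In (ii), $E_{\mathbf C\cup\mathbf D}$ is the intersection of the independent events $E_{\mathbf C}$ and $E_{\mathbf D}$. $\square$

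Suppose $\mathcal H$ retains $\mathbf X\cup\mathbf Y$, and let $\mathbf Y^+$ consist of $\mathbf Y$ and its ancestors in $\mathcal H\setminus\mathbf X$. Let $\mathbf Y_i$ be the bidirected components of $\mathcal H[\mathbf Y^+]$. Put $\mathbf X_i=\mathrm{pa}(\mathbf Y_i)\setminus\mathbf Y_i$, and call $\phi_i=Q_{\mathbf x_i}(\mathbf y_i)$ the *factors* of $\mathcal H$. Since $\mathrm{pa}(\mathbf Y^+)\setminus\mathbf Y^+\subseteq\mathbf X$, Lemma 2 gives
$$Q_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^+\setminus\mathbf y}\phi_{\mathbf Y^+}=\sum_{\mathbf y^+\setminus\mathbf y}\prod_i\phi_i.\tag{3}$$
With double subscripts denoting unions, it also gives, for $i\ne j$ and $\mathbf Z\subseteq\mathbf X_i\cap\mathbf Y_j$,
$$Q_{\mathbf x_{ij}\setminus\mathbf y_{ij}}(\mathbf y_{ij}\setminus\mathbf Z)=\sum_{\mathbf z}\phi_i\phi_j.\tag{4}$$
This is a matrix product whenever the row variables occur only in $\phi_i$, the column variables occur only in $\phi_j$, and the other unsummed variables are fixed. Equations (2) and (4) are Lemmas 1 and 2 of [10].

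## 4 Proxy-based Criteria

In this section $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W,\mathbf U,\mathbf R$ are disjoint.

**Single-Proxy Setting** When the proxy mechanism is known, inversion is enough. The argument is the classical one [3, 7], with a surrogate experiment supplying $Q(\mathbf U)$.

**Theorem 1.** *Let $\mathbf X\cup\mathbf Y=\mathbf S\,\dot\cup\,\mathbf S'$, with $\mathbf s'$ taken from $(\mathbf x,\mathbf y)$. Then $Q_{\mathbf x}(\mathbf y)$ is identifiable if:*

1. *$\mathbf U$ is an adjustment set for $Q_{\mathbf x}(\mathbf y)$.*
2. *One of the following holds.*
   - *(a) $(\mathbf Y\perp\!\!\!\perp\mathbf W\mid\mathbf U,\mathbf X)$; $\mathbf Q(\mathbf W\mid\mathbf U,\mathbf x)$ is available and has full column rank; and $Q(\mathbf y,\mathbf W\mid\mathbf x)$ and $Q(\mathbf W\mid\mathbf x)$ are available.*
   - *(b) Every $\mathbf Q(\mathbf W\mid\mathbf U,\mathbf x,\mathbf y')$ is available and has full column rank, and $Q(\mathbf Y,\mathbf W\mid\mathbf x)$ is available.*
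3. *$(\mathbf W\perp\!\!\!\perp\mathbf S\mid\mathbf U,\mathbf S')$, and $Q_{\mathbf s'}(\mathbf W)$ is available and has $\mathbf U$ as an adjustment set.*

*Proof.* Put $K_{\mathbf y'}=\mathbf Q(\mathbf W\mid\mathbf U,\mathbf x,\mathbf y')$. Under (a), these all equal $\mathbf Q(\mathbf W\mid\mathbf U,\mathbf x)$, so in both cases they are known and injective. Condition 3 gives $K_{\mathbf y}=\mathbf Q(\mathbf W\mid\mathbf U,\mathbf s')$. By the chain rule and (1),
$$\mathbf Q(\mathbf y',\mathbf W\mid\mathbf x)=K_{\mathbf y'}\mathbf Q(\mathbf y',\mathbf U\mid\mathbf x),\qquad \mathbf Q_{\mathbf s'}(\mathbf W)=K_{\mathbf y}\mathbf Q(\mathbf U).$$
Inversion recovers $Q(\mathbf y,\mathbf U\mid\mathbf x)$ and $Q(\mathbf U)$. To recover $Q(\mathbf U\mid\mathbf x)$, sum the first equation over $\mathbf y'$, before inverting in case (a) and after inverting in case (b). Finally, (1) gives $Q_{\mathbf x}(\mathbf y)=\sum_{\mathbf u}Q(\mathbf y,\mathbf u\mid\mathbf x)\,Q(\mathbf u)/Q(\mathbf u\mid\mathbf x)$. $\square$

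**Double-Proxy Setting** The weighting argument of the introduction needs all strata to measure $\mathbf U$ through the same mechanism $K$. If a stratum uses another mechanism, we first convert its measurement to $K$. This one step handles all the relaxations in [10].

Let $\mathbf X\cup\mathbf Z=\mathbf S\,\dot\cup\,\mathbf S'$ and fix a value $\mathbf s'$. Let $T$ be any set of values of $\mathbf X\cup\mathbf Z$ that extend $\mathbf x$. Define
$$K=\mathbf Q(\mathbf W\mid\mathbf U,\mathbf s'),\qquad K_t=\mathbf Q(\mathbf W\mid\mathbf U,t|_{\mathbf S'}),\qquad \Pi=\big[\mathbf Q(\mathbf U\mid t)\big]_{t\in T}.$$

**Theorem 2.** *Suppose that:*

1. *$\mathbf U$ is an adjustment set for $Q_{\mathbf x}(\mathbf y)$;*
2. *$(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf U,\mathbf X)$;*
3. *$(\mathbf W\perp\!\!\!\perp\mathbf S\mid\mathbf U,\mathbf S')$;*
4. *$\mathbf U$ is an adjustment set for $Q_{\mathbf s'}(\mathbf W)$;*
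5. *$K$ and all $K_t$ have full column rank;*
6. *$\Pi$ has full row rank.*

*Let $L$ be the row $[Q(\mathbf y\mid t)]_{t\in T}$. Let column $t$ of $M$ be $\mathbf Q(\mathbf W\mid t)$ if $t$ agrees with $\mathbf s'$, and $KK_t^\dagger\mathbf Q(\mathbf W\mid t)$ otherwise. Then*
$$Q_{\mathbf x}(\mathbf y)=L\,M^\dagger\,\mathbf Q_{\mathbf s'}(\mathbf W).\tag{5}$$

*Proof.* Condition 3 gives $\mathbf Q(\mathbf W\mid t)=K_t\mathbf Q(\mathbf U\mid t)$, so $M=K\Pi$ by condition 5. Condition 2 gives $L=\mathbf Q(\mathbf y\mid\mathbf U,\mathbf x)\Pi$. Since $K$ is injective, $\ker M=\ker\Pi\subseteq\ker L$. By condition 6, some $q$ satisfies $\Pi q=\mathbf Q(\mathbf U)$. Conditions 1 and 4 then say that $Lq=Q_{\mathbf x}(\mathbf y)$ and $Mq=\mathbf Q_{\mathbf s'}(\mathbf W)$. Apply Lemma 1. $\square$

The generalized MGT criterion [10, Thm. 2] chooses a value $\mathbf z$ and a set $\mathbf Z'\subseteq\mathbf Z\setminus\mathbf S$. It is the case where the matrices are square, $\mathbf s'$ is taken from $(\mathbf x,\mathbf z)$, and $T$ is obtained by varying $\mathbf z$ on $(\mathbf Z\cap\mathbf S)\cup\mathbf Z'$. Its data are $Q(\mathbf y\mid t)$, $Q(\mathbf W\mid t)$, and $Q_{\mathbf s'}(\mathbf W)$. If $\mathbf Z'=\emptyset$, every $t$ agrees with $\mathbf s'$, and (5) needs nothing more. Otherwise, the external study assumed there supplies $K$ and every $K_t$.

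Two conditions of the printed statement need correction. Its condition 3 reads $(\mathbf W\perp\!\!\!\perp\mathbf S'\mid\mathbf U,\mathbf S)$, with the sets interchanged. Its condition 5 is quantified over a single $\mathbf z$, but must be read as holding for every value of $\mathbf Z'$. The following example justifies both changes and is not used elsewhere.

**Proposition 1.** *The criterion fails with the printed condition 3. With condition 3 corrected, it still fails if condition 5 is imposed at only one value.*

*Proof.* Take binary variables with edges $U\to Z\to W$, $U\to W$, and $U\to Y\leftarrow X$, where $X$ is a fair coin. For $\theta\in\{\frac12,\frac23\}$, set
$$P(Z{=}1)=\theta,\qquad P(U{=}1\mid z)=\tfrac14+\tfrac{z}{4\theta},$$
$$P(W{=}1\mid u,z)=\tfrac12+\tfrac{1-z}{2}\big(u-\tfrac14\big),\qquad P(Y{=}1\mid u,x)=\tfrac12+\tfrac x8+\tfrac\theta2\big(u-\tfrac14\big).$$
Both models are positive and have $P(U{=}1)=\frac12$. They share $P(W\mid U,Z)$ and
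$$P(Y{=}1\mid z,x)=\tfrac12+\tfrac{x+z}8,\qquad P(W{=}1\mid z,x)=P(W{=}1)=\tfrac12,\qquad P_{Z=0}(W{=}1)=\tfrac58.$$
They disagree on $P_x(Y{=}1)=\frac12+\frac{x+\theta}8$. Conditions 1, 2, and 6 hold in both.

For the first claim, take $\mathbf S=\{X,Z\}$. The printed condition 3 and condition 4 are vacuous. The matrix $\mathbf P(W\mid U)$ is invertible because $P(W{=}1\mid U{=}0)<\frac12<P(W{=}1\mid U{=}1)$.

For the second, take $\mathbf S=\{X\}$, $\mathbf Z'=\{Z\}$, and $z=0$. The corrected condition 3 and condition 4 hold, and $\mathbf P(W\mid U,Z{=}0)$ is invertible. In each case the models agree on all the required data. $\square$

## 5 Intermediary Criteria

The kernel inclusion is automatic when $L=hM$. Lemma 1 then needs no rank condition and becomes the base identity of [10]:
$$hMq=(hM)\,M^\dagger\,(Mq).\tag{6}$$
For each criterion, we fix one entry of the desired matrix and name $h$, $M$, and $q$.

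### 5.1 The Chain-Rule Criterion

**Lemma 3.** *Let $\mathbf A$, $\mathbf B=\mathbf B'\,\dot\cup\,\mathbf B''$, $\mathbf C=\mathbf C'\,\dot\cup\,\mathbf C''$, and $\mathbf D$ be disjoint. If $(\mathbf A\perp\!\!\!\perp\mathbf C'\mid\mathbf B,\mathbf C'',\mathbf D)$, then*
$$\mathbf Q(\mathbf A,\mathbf b'',\mathbf c''\mid\mathbf d)=\mathbf Q(\mathbf A,\mathbf b''\mid\mathbf C',\mathbf c'',\mathbf d)\;\mathbf Q(\mathbf B',\mathbf b''\mid\mathbf C',\mathbf c'',\mathbf d)^\dagger\;\mathbf Q(\mathbf B',\mathbf b'',\mathbf c''\mid\mathbf d).$$

*Proof.* Fix $\mathbf a$ and take
$$h=\mathbf Q(\mathbf a\mid\mathbf B',\mathbf b'',\mathbf c'',\mathbf d),\qquad M=\mathbf Q(\mathbf B',\mathbf b''\mid\mathbf C',\mathbf c'',\mathbf d),\qquad q=\mathbf Q(\mathbf C',\mathbf c''\mid\mathbf d).$$
The independence gives $hM=\mathbf Q(\mathbf a,\mathbf b''\mid\mathbf C',\mathbf c'',\mathbf d)$. The chain rule then gives $hMq=Q(\mathbf a,\mathbf b'',\mathbf c''\mid\mathbf d)$ and $Mq=\mathbf Q(\mathbf B',\mathbf b'',\mathbf c''\mid\mathbf d)$. Apply (6). $\square$

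This is Lemma 4 of [10]. Under the extra independences of its Corollary 1, the first two matrices on the right do not depend on $\mathbf d$, so $\mathbf d$ may index columns.

### 5.2 The C-Factor Criterion

**Theorem 3.** *Suppose an effect has the c-factorization*
$$Q_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}\phi_i\sum_{\mathbf w}\phi_j\phi_k,\qquad \mathbf Z\subseteq(\mathbf X_i\cap\mathbf Y_j)\setminus\mathbf X_k,\quad \mathbf W\subseteq\mathbf X_j\cap\mathbf Y_k,$$
*where $\phi_i$, standing outside the inner sum, does not involve $\mathbf W$. Fix all variables outside $\mathbf Z\cup\mathbf W$. Then*
$$Q_{\mathbf x}(\mathbf y)=\big[Q_{\mathbf x_{ij}\setminus\mathbf y_{ij}}(\mathbf y_{ij}\setminus\mathbf Z)\big]_{\mathbf w}\;\Big(\big[Q_{\mathbf x_j}(\mathbf y_j)\big]_{\mathbf z,\mathbf w}\Big)^\dagger\;\big[Q_{\mathbf x_{jk}\setminus\mathbf y_{jk}}(\mathbf y_{jk}\setminus\mathbf W)\big]_{\mathbf z},$$
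*where the first bracket is a row and the last is a column.*

*Proof.* The set $\mathbf Z$ misses $\mathbf X_k$ by hypothesis and misses $\mathbf Y_k$ because it lies in $\mathbf Y_j$. So $h=[\phi_i]_{\mathbf z}$, $M=[\phi_j]_{\mathbf z,\mathbf w}$, and $q=[\phi_k]_{\mathbf w}$ are well defined, and $hMq=Q_{\mathbf x}(\mathbf y)$. By (4), the outer brackets are $hM$ and $Mq$. Apply (6). $\square$

Variables of $\mathbf Y_i$ that occur in no other factor affect only the first bracket. Variables of $\mathbf X_k$ that occur in no other factor affect only the last. Letting them index rows and columns gives the matrix form in [10, Thm. 3].

## 6 The Identification Algorithm

ID-ME [10, Alg. 1] stores formulas labelled by distributions, starting with the inputs $\mathbb D$. It proceeds as follows, matching labels by probability rules and do-calculus.

1. **Prune.** Replace $\mathbf X$ by its members that are ancestors of $\mathbf Y$ once edges into $\mathbf X$ are removed. Let $\mathcal G'$ be the subgraph on $\mathbf Y$ and its ancestors.
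2. **Expand.** If some input is conditional, enlarge $\mathbb D$ by chain-rule closure (multiplying distributions to remove conditions), inversion of (2), and Lemma 3.
3. **List factors.** Use all projections of $\mathcal G'$ that retain $\mathbf X\cup\mathbf Y$. If all inputs are unconditional and non-marginal, use only $\mathcal G'$.
4. **Identify factors.** Try the single-distribution routine ID-RC, then Theorems 1 and 2. Then repeatedly apply inversion of (4) and Theorem 3.
5. **Assemble.** Return (3) if all factors of some projection are identified. Otherwise fail.

We use three facts about the earlier algorithms. None concerns the matrix criteria, and only the first is needed for soundness.

- **(F1)** The routine called ID-RC comes from [19, 16] for unconditional inputs and [1, 8] for conditional ones. Any formula it returns for $P_{\mathbf x_i}(\mathbf y_i)$ from $P_{\mathbf Z}(\mathbf V'\mid\mathbf T)$ is correct in every positive compatible model.[^2] Success requires $\mathbf Y_i\subseteq\mathbf V'$ and $\mathbf X_i\subseteq\mathbf Z\cup\mathbf V'\cup\mathbf T$, and ID-ME tries all such pairs.
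- **(F2)** By construction, GID [11], GID-PO [9], mID, and eID [8] succeed only if that routine obtains every factor of some projection. Each factor comes from one input or, for eID, one member of the chain-rule closure. GID uses only the unprojected diagram.
- **(F3)** For unconditional, non-marginal inputs, GID succeeds whenever the effect is identifiable over positive models [11, 5].

[^2]: The routine must account for every conditioning variable. If one lies outside $\mathcal G'$, its relations to the other variables are read in $\mathcal G$.

**Theorem 4** (Soundness). *A formula returned by ID-ME equals $P_{\mathbf x}(\mathbf y)$ in every positive compatible model that satisfies the rank conditions invoked in the run.*

*Proof.* The pruned treatment set is $\mathrm{pa}(\mathbf Y^+)\setminus\mathbf Y^+$, computed in $\mathcal G$. So pruning preserves the effect by Lemma 2(i). The graph $\mathcal G'$ and its projections are projections of $\mathcal G$, so Section 3 applies to them.

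By induction, every stored formula equals its label. This holds for the inputs and is preserved by probability rules and do-calculus. Inversions preserve it by (2), (4), and Lemma 1. ID-RC preserves it by (F1). The remaining operations preserve it by Lemma 3 and Theorems 1–3. The output is therefore correct by (3). $\square$

**Theorem 5** (Strict Subsumption). *ID-ME solves every instance solved by the classical single- and double-proxy criteria [3, 12], GID, GID-PO, mID, or eID. It also solves an instance that none of them solves.*

*Proof.* The classical proxy criteria concern single variables $X,Y$ and use a joint distribution containing both. If $X$ is pruned, the query is a marginal of that distribution. Otherwise the query is the only factor of the projection onto $\{X,Y\}$, which is listed because the input omits $U$. Step 4 identifies it by Theorem 1 or 2 with $\mathbf S'=\emptyset$. In the latter case, the classical assumption that $\mathbf P(W\mid Z,x)=K\Pi$ has rank equal to the number of values of $U$ implies conditions 5 and 6.

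Suppose one of the four factorization algorithms succeeds. Pruning changes no factor, since factors involve only $\mathbf Y^+$ and its parents. If the inputs are unconditional and non-marginal, GID succeeds by (F3), and ID-ME identifies the same factors. Otherwise ID-ME tries every projection and every distribution allowed by (F2). In both cases it succeeds.

For strictness, we use the example of [10]: the chain $X\to A\to B\to Y$ with inputs $P(X,B)$, $P(A,B)$, and $P(A,Y)$. ID-RC obtains $P_x(b)$, $P_a(b)$, and $P_a(y)$ by conditioning. Theorem 3 then gives
$$P_x(y)=\mathbf P(y\mid A)\,\mathbf P(B\mid A)^\dagger\,\mathbf P(B\mid x).$$
A projection has the factor $P_x(a)$ if it retains $A$, the factor $P_b(y)$ if it retains $B$, and the factor $P_x(y)$ if it retains neither. No input contains both variables of any of these factors, and closure adds nothing to unconditional inputs. The factorization algorithms thus fail by (F1) and (F2). The classical proxy criteria do not apply, because no input contains both $X$ and $Y$.[^3] $\square$

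[^3]: Kivva, Novik, and Kiyavash [6] show that do-calculus itself is incomplete for general collections of input distributions. That stronger separation is not needed here.

## 7 Conclusion

We proved the soundness and strict subsumption of ID-ME by reducing its matrix criteria to the inclusion $\ker M\subseteq\ker L$. For inversion and the single proxy, the inclusion holds because $M$ is injective. For the double proxy, it holds because $M$ and $L$ share a right factor and the remaining factor of $M$ is injective. For the intermediary criteria, it holds because $L=hM$. The same argument extends the corrected double-proxy criterion to rectangular matrices and arbitrary sets of strata.
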